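\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A polynomial-time approximation scheme for the\\ modularity energy of planar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modularity is a standard objective for dividing a network into communities. Boyd, Bae, Tai, and Bertozzi [SIAM J.\ Appl.\ Math., 78, 2018] expressed its deficit $1-Q$ as total variation (TV) plus a convex balance term. They showed that the natural convex relaxations of this energy carry no information, and they minimized it heuristically.

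We prove that on weighted planar graphs the energy can be minimized within a factor $1+\eps$ in polynomial time, for every fixed $\eps>0$. The resolution parameter is arbitrary, and the number and sizes of the communities are unrestricted. The algorithm also yields a linear program of polynomial size that solves the problem to the same accuracy. The main step replaces the network by planar graphs whose separators have logarithmic size and narrow according to a prescribed schedule. This lets us record the volumes of all communities crossing a separator in $O(\log N)$ bits. On general graphs no such scheme exists unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Many networks divide into groups of nodes that are more strongly tied to each other than to the rest. A common way to find such groups is to maximize modularity \cite{NG,RB}. This is nearly always done by heuristics, which give no indication of how far their answer is from the best one. We study when the problem can be solved with a guarantee.

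\begin{definition}
Throughout, $G$ is an undirected graph on a set $V$ of $N$ nodes, with rational weights $w_{ij}\ge0$. We put $k_i=\sum_jw_{ij}$, $\vol A=\sum_{i\in A}k_i$, and $2m=\vol V$. The modularity of a partition $\A$ of $V$ at resolution $\gamma>0$ is
\[
Q(\A)=\frac1{2m}\sum_{A\in\A}\sum_{i,j\in A}\Big(w_{ij}-\gamma\frac{k_ik_j}{2m}\Big).
\]
Its maximum over all partitions is $Q^*$.
\end{definition}

Hu, Laurent, Porter, and Bertozzi \cite{Hu} connected modularity with TV minimization. Boyd, Bae, Tai, and Bertozzi \cite{BBTB} put the connection in the form
\begin{equation}\label{eq:tv}
2m\,(1-Q)=|u|_{TV}+\frac{\gamma}{2m}\|k^Tu\|_2^2,
\end{equation}
where the columns of $u$ are the indicators of the communities. This \emph{balanced TV} energy is convex in $u$. However, they proved that every symmetric convex extension of it, from the partition matrices to their convex hull, has an uninformative minimizer. Their theorem leaves open whether another representation makes global minimization tractable. Their experiments also suggested that the structure of the network matters. We give a positive answer for planar networks.

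\begin{theorem}[Approximation scheme]\label{thm:main}
Given a weighted planar graph, a rational $\gamma>0$, and $0<\eps\le1/2$, one can compute a partition $\A$ with
\[
1-Q(\A)\le(1+\eps)(1-Q^*).
\]
The algorithm is randomized and always correct. Its expected running time is $N^{O(\eps^{-1}\log(1/\eps))}$ times a polynomial in the input length.
\end{theorem}

Planar networks include four-neighbor pixel grids with arbitrary similarity weights, adjacency graphs of image regions, and Delaunay graphs in the plane. Relative error in $1-Q$ is the informative measure on such graphs, because $Q^*$ tends to $1$ when the degrees are bounded and the weights are equal \cite{LS}. On an unweighted square grid with $\gamma=1$, for example, $1-Q^*$ has order $N^{-1/3}$. A partition can then have a very small additive error and still have communities of entirely the wrong size.

Maximizing modularity is NP-hard \cite{Brandes}, even within a constant factor \cite{DLT}. The best additive error known for general graphs at $\gamma=1$ is $0.3790$ \cite{GM}. The energy \eqref{eq:tv} is a correlation clustering objective in which every pair of nodes repels (compare \cite{VGW}). Rounding the metric relaxation therefore gives a factor $O(\log N)$ in general and a constant factor on planar graphs \cite{DEFI,KPR}. We know of no better earlier polynomial-time guarantee. The scheme of Klein, Mathieu, and Zhou \cite{KMZ} needs the repelling pairs to be edges of the planar graph. The bicriteria scheme of Fox, Klein, and Mozes \cite{FKM} treats two parts.

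Closest to our method are the embeddings of planar metrics into graphs of small treewidth with expected distortion $1+\eps$. Cohen-Addad, Le, Pilipczuk, and Pilipczuk \cite{CLPP} obtained polylogarithmic treewidth, and Le \cite{Le} obtained $O(\eps^{-1}\log N)$. Our decomposition has the latter width, for which we claim no novelty. Width alone does not give Theorem~\ref{thm:main} by the usual dynamic program \cite{MS}. A separator can meet logarithmically many communities. Recording which of its nodes belong together, and how much volume each community has, takes superpolynomially many states even if the volumes are rounded as in \cite{Lampis}.

We remove both obstacles. First, we keep the approximating graph planar and its pieces topologically simple, so that a separator can be divided among connected communities in only polynomially many ways. Second, we build \emph{bottlenecks} into the decomposition, with the narrower ones occurring more rarely. A community needs an accurate volume only if it crosses separators at many consecutive levels, and the bottlenecks force such communities to be few.

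Section~\ref{sec:back} collects the tools. Section~\ref{sec:struct} proves the structure theorem. Section~\ref{sec:alg} gives the algorithm, its convex formulation, and the hardness of the general case. Section~\ref{sec:concl} discusses what remains open. Three auxiliary lemmas are proved in the appendix.

\section{Planar Graphs: Cuts and Lengths}\label{sec:back}

For a weighted graph $H$ on $V$, let $\cut_H(\A)$ be the weight of the edges joining different classes of $\A$. With $\lambda=\gamma/2m$, define
\[
\En_H(\A)=2\cut_H(\A)+\lambda\sum_{A\in\A}(\vol A)^2 .
\]
Thus $\En_G$ is \eqref{eq:tv}. From now on $\lambda$ and the masses $k_i$ are fixed data that do not change with $H$. The proof works for arbitrary nonnegative masses.

A partition is \emph{connected} in $H$ if each class induces a connected subgraph. Splitting classes into their components never increases $\En_H$. We may therefore treat the components of $G$ separately, and assume that $G$ is connected, has positive weights and no loops, and has $N\ge2$. The letter $C$ denotes absolute constants that may change from line to line.

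\begin{definition}
The graph $H$ \emph{dominates} $G$ if $\cut_H\ge\cut_G$ on all partitions. Given a metric $d$ on $V$, an edge $e=uv$ has length $d_e=d(u,v)$, and $\len(H)=\sum_{e\in H}w_ed_e$.
\end{definition}

We use three published facts about planar graphs.
\begin{enumerate}
\item[(F1)] Given a rooted spanning tree and a probability measure on the nodes, one can find in polynomial time three tree paths from the root whose removal leaves only components of measure at most $1/2$ \cite{LT,Thorup}.
\item[(F2)] There is a constant $\beta\ge1$ with the following property. Given edge lengths and $\Delta>0$, one can sample in polynomial time a partition whose classes induce subgraphs of diameter at most $\Delta$, and which cuts each edge $e$ with probability at most $\beta d_e/\Delta$ (\cite{AGGNT}; see \cite[Theorem 2.6]{CGKL}).
\item[(F3)] If a family of balls in an unweighted planar graph has at most $p$ pairwise disjoint members, then some set of at most $Cp$ nodes meets all of them \cite{Bousquet}.
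\end{enumerate}

The appendix derives the next two lemmas from these facts. The second is a variant of the connected zero-extension of Englert et al.\ \cite{Englert}.

\begin{lemma}[Nets]\label{lem:net}
Let $\omega$ be a measure of total mass at most $1$ on the nodes of a connected planar graph with positive rational lengths, and let $\tau\ge1$. One can find in polynomial time at most $C\tau^2$ nodes that meet every ball of mass greater than $\tau^{-2}$.
\end{lemma}

A \emph{patch} is a connected node set with a distinguished \emph{center} and, for each of its nodes $u$, a path inside the set from $u$ to the center. We write $D_u$ for the length of that path.

\begin{lemma}[Patches]\label{lem:patch}
Let $S$ meet every component of a planar graph with positive lengths, and let $r(u)$ be the distance from $u$ to $S$. One can sample in polynomial time a partition into patches, whose centers are the nodes of $S$, such that
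\[
\Ex D_u\le Cr(u),\qquad
\Ex\big[(D_u+D_v)\mathbf 1_{\{u,v\text{ in different patches}\}}\big]\le Cd_{uv}
\]
for every node $u$ and every edge $uv$.
\end{lemma}

All our changes to the network use one operation.

\begin{definition}
Take disjoint patches in a connected planar graph $H$. Let $\phi(u)$ be the center of the patch containing $u$. Outside the patches put $\phi(u)=u$ and $D_u=0$. To \emph{detach} the patches, replace each edge $uv$ with $\phi(u)\ne\phi(v)$ by an edge $\phi(u)\phi(v)$ of the same weight. Add that weight also to every edge on the paths from $u$ to $\phi(u)$ and from $v$ to $\phi(v)$. Merge parallel edges, adding their weights.
\end{definition}

The resulting graph $H'$ has the same nodes as $H$. It is the contraction of $H$ along the patches, with each patch hung from its center. Three properties follow.
\begin{enumerate}
\item[(D1)] $H'$ is connected and planar. It dominates $H$, since the weight of each edge has moved to a walk with the same ends. By the triangle inequality,
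\[
\len(H')-\len(H)\le2\sum_{uv:\ \phi(u)\ne\phi(v)}w_{uv}(D_u+D_v).
\]
\item[(D2)] If $\A$ is connected in $H'$, the nonempty sets $\phi^{-1}(A)$, $A\in\A$, form a connected partition of $H$. It agrees with $\A$ on the fixed points of $\phi$.
\item[(D3)] If $K$ misses the patches, then $H-K$ and $H'-K$ have equally many components.
\end{enumerate}

\section{Structure Theorem and its Consequences}\label{sec:struct}

\subsection{Decompositions with bottlenecks}

\begin{definition}
A \emph{decomposition} of $H$ is a rooted tree with node sets $K_t,P_t,S_t$ attached to each tree vertex $t$. We call $B_t=P_t\cup S_t$ the \emph{bag}, and require the following.
\begin{itemize}
\item At the root, $K_t=V$ and $P_t=\emptyset$.
\item $K_t$ is the disjoint union of $S_t$ and the sets $K_c$ of the children $c$ of $t$. Each child has $P_c\subseteq B_t$.
\item Every edge of $H$ leaving $K_t$ ends in $P_t$.
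\end{itemize}
The children of $t$ with a common set $P_c$ form a \emph{group} $g$. We write $P_g$ for that set and $n_g$ for the number of children in the group.
\end{definition}

The bags form a tree decomposition in the usual sense. The bags containing a given node form a subtree, every edge lies in a bag, and $B_c\cap B_t=P_c$ for a child $c$ of $t$.

\begin{theorem}[Structure theorem]\label{thm:struct}
Let $G$ be planar, let $d$ be a rational metric on $V$, and let $0<\eps\le1/2$. For some $\tau=\Theta(\eps^{-1}\log N)$, one can compute in expected polynomial time a planar graph $H$ on $V$ that dominates $G$ and has $\len(H)\le(1+\eps)\len(G)$, together with a decomposition of depth at most $\log_2N$ such that:
\begin{enumerate}
\item[(T1)] Every bag has at most $C\tau$ nodes.
\item[(T2)] Among any $j$ consecutive tree vertices on a path toward the root, one has $|P_t|\le C\tau j^{-1/8}$.
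\item[(T3)] The groups of children of any $t$ satisfy $\sum_g|P_g|\le C\tau$ and $n_g^{|P_g|}\le2^{C\tau}$.
\item[(T4)] For each $t$ one can list, in time $2^{C\tau}$, partitions of $B_t$ that include the restriction of every connected partition of $H$.
\end{enumerate}
\end{theorem}

Property (T2) provides the bottlenecks. They are affordable because a separator of size about $\tau$ costs a fraction $O(1/\tau)$ of the length. Only the sum of the reciprocal sizes over the levels has to be small. We prove this tradeoff first.

\subsection{Splitting one piece}

A \emph{piece} of a connected planar graph $H$ is a nonempty connected node set $K$. Its \emph{portals} are its neighbors outside $K$. Its \emph{holes} are the components of $H-K$.

\begin{proposition}[Splitting]\label{prop:split}
There are constants $C_1,\tau_*$ such that the following holds for all $\tau\ge\tau_*$. Let $K$ be a piece with $h$ holes and portal set $P$, where $|P|\le\tau^2$. Let $\mu$ be the sum of $w_ed_e$ over the edges with an end in $K$. In expected polynomial time one can find disjoint patches in $K\cup P$, with center set $S$, such that:
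\begin{enumerate}
\item[(a)] $|S|\le C_1\tau$, and every node of $P$ that lies in a patch is its center;
\item[(b)] detaching gives a graph $H'$ with $\len(H')\le\len(H)+C_1\mu/\tau$;
\item[(c)] each component of $H'[K\setminus S]$ has at most $|K|/2$ nodes, at most $|P|/2+C_1\tau$ portals, and at most $h/2+21$ holes.
\end{enumerate}
\end{proposition}

The proof runs the layer argument of Lipton and Tarjan \cite{LT} on the Voronoi cells of a net. Separators built from Voronoi diagrams are also used in \cite{MP}. Here we must control the mass near the separator as well.

\begin{proof}
Work in $J=H[K\cup P]$, and let $\dist$ be its shortest-path distance.

\emph{Step 1: the net.} Define a measure on $K$, of total mass between $1/2$ and $1$, by
\[
\omega(v)=\frac1{2|K|}+\frac1{4\mu}\sum_{e\ni v}w_ed_e.
\]
Let $Z$ consist of $P$ and the nodes from Lemma~\ref{lem:net}. Then $1\le|Z|\le C\tau^2$. Put $\rho(v)=\dist(v,Z)$. The ball $O(v)=\{u:\dist(u,v)<\rho(v)\}$ misses $Z$, so $\omega(O(v))\le\tau^{-2}$.

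Fix a shortest-path forest rooted at $Z$. Call its trees \emph{cells}, and let $R(v)$ be the forest path from $v$ to $Z$. The \emph{halo} of a node set $X$ is
\[
X^+=\{u:\dist(u,X)\le\rho(u)/8\}.
\]
It contains the same nodes of $Z$ as $X$ does. Since $\rho$ is $1$-Lipschitz,
\begin{equation}\label{eq:sym}
\dist(u,x)\le\rho(u)/8\quad\Longrightarrow\quad\dist(u,x)\le\rho(x)/7 .
\end{equation}
For $x\in R(v)$ we have $\dist(v,x)+\rho(x)=\rho(v)$. Hence $R(v)^+\setminus Z\subseteq O(v)$.

Call a path $I$ starting at $x$ \emph{short} if its length is at most $\rho(x)/4$. Along such a path $\frac34\rho(x)\le\rho\le\frac54\rho(x)$. Since $\frac14+\frac5{28}<1$, \eqref{eq:sym} gives $I^+\setminus Z\subseteq O(x)$.

A \emph{link} is a set $R(x)\cup I\cup R(a)\cup R(b)$, where $I$ is a short path from $x$. A link contains at most three nodes of $Z$, and its halo has mass at most $3\tau^{-2}$ outside $Z$. Each of its nodes $y$ is joined to $Z$ within the link by a path of length at most $2\rho(y)$.

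\emph{Step 2: layers.} Let $W_j=\emptyset$ for $j<0$, and let $W_0$ be one cell. We grow sets $W_j$, each a union of cells, together with a rooted tree spanning them. For $j\ge0$, obtain $W_{j+1}$ in three stages.
\begin{enumerate}
\item Put $\psi(y)=\min_{x\in W_j}(\dist(y,x)-\rho(x)/4)$. Add each new node $y$ with $\psi(y)\le0$. Its parent is the next node on a shortest path to a minimizing $x$.
\item Add the remaining neighbors of $W_j$, each by one edge.
\item Complete every cell that has been entered, using forest edges.
\end{enumerate}
In the first stage, $\psi$ decreases by the edge length at each move to a parent, and $\psi=-\rho/4$ on $W_j$. So the tree paths added in that stage are short. Write $L_j=W_j\setminus W_{j-1}$. Along a tree path from the root the layer index never decreases, and the part in one layer is covered by one link whose $x,a,b$ and $I$ lie on the path.

We also have
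\begin{equation}\label{eq:layer}
L_j^+\subseteq L_{j-1}\cup L_j\cup L_{j+1}.
\end{equation}
Indeed, suppose $x\in L_j$ and $\dist(u,x)\le\rho(u)/8$. Then $u\in W_{j+1}$ by \eqref{eq:sym}. If $u$ were in $W_{j-2}$, then $x$ would be in $W_{j-1}$.

Call $j$ \emph{cheap} if
\[
\omega(L_{j-1}\cup L_j\cup L_{j+1})+|Z\cap L_j|/|Z|\le4/\tau .
\]
The left sides sum to at most $4$. So any $\lceil\tau\rceil$ consecutive integers include a cheap one.

\emph{Step 3: a separator.} For a component $U$ of $J-W_j$, its \emph{ring} is the union of the cells in $W_j$ that contain a neighbor of $U$. The ring lies in $L_j$. A connected set that meets $U$ and misses its ring is contained in $U$.

Let $\nu$ be a probability measure on $K\cup P$. Let $j_0$ be the least index for which all components of $J-W_{j_0}$ have $\nu$-measure at most $1/2$. Choose cheap indices $j_1<j_0\le j_2$ with $j_2-j_1\le2\lceil\tau\rceil$. Let $U_0$ be the component of $J-W_{j_1}$ of measure greater than $1/2$.

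Apply (F1) to our spanning tree and $\nu$. The part of each of the three paths outside $W_{j_2}$, if any, lies in one component of $J-W_{j_2}$. Call these components $U_1,U_2,U_3$. Let $\Gamma_\nu$ be the union of the rings of $U_0,\dots,U_3$ and the links covering the three paths in $W_{j_2}\setminus W_{j_1}$.

Let $X$ be a connected subset of $J-\Gamma_\nu$. We claim that
\begin{equation}\label{eq:sep}
\nu(X)\le1/2,\quad\text{and $\Gamma_\nu$ meets at most seven components of $J-X$.}
\end{equation}
If $\nu(X)>1/2$, then $X$ meets $U_0$, so it lies in $U_0$ and misses $W_{j_1}$. It also misses $U_1,U_2,U_3$, since these are too light to contain it. Then $X$ misses all three paths, contrary to (F1).

For the second assertion, the links along each path form a connected set. Now consider the ring of a component $U$ of $J-W_j$. If $X\subseteq U$, the ring lies in the connected set $W_j$, which misses $X$. Otherwise $X$ misses $U$, and $U$ together with its ring is connected. Thus each of the four rings lies in one component of $J-X$. This proves \eqref{eq:sep}.

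Let $\Gamma$ be the union of the sets $\Gamma_\nu$ for three uniform measures: on $K$, on $P$, and on a set consisting of one portal from each hole. Omit the last two if $P$ is empty. The set $\Gamma$ consists of $O(\tau)$ links and $O(1)$ rings in cheap layers. By Step 1 and \eqref{eq:layer},
\begin{equation}\label{eq:small}
|\Gamma\cap Z|\le C\tau,\qquad\omega(\Gamma^+\setminus Z)\le C/\tau .
\end{equation}
Moreover, each $x\in\Gamma$ is joined to $Z$ within $\Gamma$ by a path of length at most $2\rho(x)$.

\emph{Step 4: patches.} Choose $\sigma$ uniformly in $[0,1/8]$, and put
\[
Y=\{u:\dist(u,\Gamma)\le\sigma\rho(u)\},\qquad S=Y\cap Z=\Gamma\cap Z.
\]
A shortest path from $u\in Y$ to $\Gamma$ stays in $Y$, because $\sigma\rho$ is $1$-Lipschitz. Hence $u$ is within distance $3\rho(u)$ of $S$ in $J[Y]$. Apply Lemma~\ref{lem:patch} to $J[Y]$ and $S$. Assertion (a) holds because $P\subseteq Z$.

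An edge contributes to the sum in (D1) only if it has an end $u\in Y\setminus Z$. Such an end lies in $K$, so the edge belongs to $J$. If the other end $v$ is outside $Y$, then
\[
\dist(u,\Gamma)\le\sigma\rho(u)<\dist(u,\Gamma)+2d_{uv}.
\]
This event has probability at most $16d_{uv}/\rho(u)$, and conditionally on $\sigma$ we have $\Ex D_u\le C\rho(u)$. If both ends are in $Y$, the second bound of Lemma~\ref{lem:patch} applies. So each edge contributes at most $Cw_ed_e$ in expectation, and only edges with an end in $\Gamma^+\setminus Z$ contribute. By \eqref{eq:small} the expected increase in length is at most $C\mu/\tau$. Repeat this step until the increase is at most twice that bound. This gives (b).

\emph{Step 5: the new pieces.} Let $K'$ be a component of $H'[K\setminus S]$. If it lies in a patch, it has one portal and one hole. Its size is at most $|\Gamma^+\setminus Z|\le C|K|/\tau\le|K|/2$, once $\tau_*$ is large.

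Otherwise $K'$ is a component of $H[K\setminus Y]$. Together with its portals outside $S$, which belong to $P\setminus Y$, it is connected in $J-\Gamma$. The bounds on nodes and portals follow from \eqref{eq:sep}.

By (D3) we may count its holes in $H$. Every node of $Y$ is joined to $\Gamma$ within $Y$, so at most $21$ holes meet $Y$. A hole containing a node of $K$ meets $Y$: follow a path in $K$ from that node toward $K'$. Each remaining hole is therefore a hole of $K$ that misses $Y$ and has all its portals adjacent to $K'$. By \eqref{eq:sep} for the third measure, there are at most $h/2$ of these.
\end{proof}

\subsection{Choosing the separator sizes}

The bound on holes is needed for the next lemma. It adapts the noncrossing-partition argument familiar from planar dynamic programming \cite{Dorn}, and is proved in the appendix.

\begin{lemma}[Few patterns]\label{lem:pattern}
Let a piece of a connected planar graph have portal set $P$ and at most $42$ holes. In time $2^{C|P|}N^{C}$ one can list at most $2^{C|P|}$ partitions of $P$ that include the restriction of every connected partition of the graph.
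\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Let $D$ be the least power of two that is at least $\log_2N$. Put $\tau=C_2D/\eps$, with $C_2$ a large constant, and define $\tau_i$ by
\begin{equation}\label{eq:schedule}
\frac1{\tau_i}=\frac1\tau\sum_{a=0}^{\log_2D}(1.1)^{\,a-\dist(i,\,2^a\mathbb Z)} .
\end{equation}
Then $\tau_i\le\tau$ and $\tau_i\le1.1\,\tau_{i+1}$. If $2^a\le D$ divides $i$, then $\tau_i\le(1.1)^{-a}\tau$. There are at most $2D/2^a$ multiples of $2^a$ in $[0,D]$, and $\sum_{n\in\mathbb Z}(1.1)^{-|n|}=21$. Therefore
\begin{equation}\label{eq:sum}
\sum_{i=0}^D\frac1{\tau_i}\le\frac{42D}\tau\sum_{a\ge0}(0.55)^a\le\frac{100\eps}{C_2}.
\end{equation}
In particular, a large $C_2$ ensures $\tau_i\ge\max(\tau_*,3C_1)$ for $0\le i\le D$.

Start with $H=G$ and the piece $V$. In round $i$, apply Proposition~\ref{prop:split} with parameter $\tau_i$ to each piece $K_t$ of depth $i$ in turn, and detach the patches. Let $P_t$ be the portal set of $K_t$ when that piece is created. Put $S_t=S\cap K_t$, and take the components in (c) as children. Splitting one piece does not alter the edges incident with any other current piece or, by (D3), its number of holes.

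The sizes halve, so the depth is at most $\log_2N$. Every piece has at most $42$ holes. At depth $i$ we have $|P_t|\le3C_1\tau_i\le\tau_i^2$, by induction from
\[
\tfrac32C_1\tau_i+C_1\tau_i\le3C_1\tau_{i+1}.
\]
Splitting $K_t$ and its descendants moves ends of edges only within $K_t\cup P_t$. So we obtain a decomposition of the final graph $H$, and (T1) holds. Pieces of equal depth have disjoint sets of incident edges, so round $i$ multiplies the length by at most $1+C_1/\tau_i$. By \eqref{eq:sum} the product of these factors is at most $1+\eps$.

Any $j$ consecutive depths include a multiple of $2^{\lfloor\log_2j\rfloor}$. Since $\log_2 1.1>1/8$, (T2) follows.

For (T3), look at the graph just after $K_t$ is split, and contract one child from each group. This gives a planar bipartite graph between $B_t$ and the groups, in which the groups have distinct neighborhoods. By Euler's formula, at most $|B_t|$ groups have degree one, at most $3|B_t|$ have degree two, and the other degrees sum to at most $6|B_t|$. If $|P_g|\ge3$, then $n_g\le2$, as there is no $K_{3,3}$ minor. Otherwise $n_g^{|P_g|}\le N^2$.

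For (T4), apply Lemma~\ref{lem:pattern} to each piece when it is created. Its portals are fixed by $\phi$ in every later detachment. By (D2), its list remains valid for the final graph.

Now let $\A$ be connected in $H$. A path within a class between two nodes of $B_t$ consists of edges inside $B_t$, excursions into some $K_c$ with ends in $P_c$, and excursions outside $K_t\cup P_t$ with ends in $P_t$. So the restriction of $\A$ to $B_t$ is the equivalence relation generated by its restrictions to $P_t$ and to the sets $P_g$, together with a subset of the at most $3|B_t|$ edges inside $B_t$. By (T1) and (T3) there are at most $2^{C\tau}$ choices for these data.
\end{proof}

\subsection{From lengths to total variation}

R\"acke's duality between lengths and capacities \cite{Racke} converts the theorem into a statement about all partitions at once.

\begin{corollary}\label{cor:hosts}
In expected polynomial time one can find polynomially many planar graphs $H$ dominating $G$, each with a decomposition satisfying (T1)--(T4), such that every partition $\A$ has $\cut_H(\A)\le(1+4\eps)\cut_G(\A)$ for at least one of them.
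\end{corollary}

\begin{proof}
Let $G$ have $M$ edges. Given a probability vector $p$ on them, give $e$ the length $(p_e+\eps/M)/w_e$. Apply Theorem~\ref{thm:struct} to the resulting shortest-path metric. Route the weight of each edge of $H$ along a shortest path of $G$, and let $\kappa_ew_e$ be the total weight routed through $e$. Then
\[
\sum_e(p_e+\eps/M)\kappa_e=\len(H)\le(1+\eps)^2.
\]
Thus $p\cdot\kappa\le1+3\eps$ and $0\le\kappa_e\le4M/\eps$. The multiplicative weights method \cite{AHK} gives, after polynomially many calls, graphs for which the average of each $\kappa_e$ is at most $1+4\eps$. If $\A$ cuts an edge of $H$, it cuts some edge on its route. Hence $\cut_H(\A)\le\sum_{e\text{ cut in }G}\kappa_ew_e$. Averaging over the graphs proves the claim.
\end{proof}

\section{Approximation Scheme}\label{sec:alg}

Fix one graph $H$ from Corollary~\ref{cor:hosts}. Round each mass up to a positive multiple of $\eps\vol V/N^2$. The vector of class volumes of any partition has Euclidean norm at least $\vol V/\sqrt N$, and it moves by at most $\eps\vol V/N$. So every energy increases by a factor between $1$ and $(1+\eps)^2$. After rescaling $\lambda$, we may assume that the masses are positive integers with sum at most $2N^2/\eps$.

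\subsection{Recording the volumes}

For each community meeting a bag $B_t$, the algorithm records a \emph{budget}, which bounds its volume in $K_t$. It also records an \emph{age}, which counts the levels since the community first met a bag. Budgets are rounded at every level. At age $j$ we use the precision
\[
\delta_j=\frac{\eps}{10(j+2)^2},
\]
so that the errors are summable.

\begin{definition}
A \emph{configuration} at $t$ is a partition of $B_t$ from the list in (T4), with an integer age $j_X\ge0$ and a budget $b_X$ for each class $X$. The age is $0$ exactly when $X$ misses $P_t$. The budget is an integer power of $1+\delta_{j_X}$. For a large constant $C_0$, we require:
\begin{enumerate}
\item[(A1)] For each $j\ge1$, at most $C_0\tau j^{-1/8}$ classes have age at least $j$.
\item[(A2)] For each age $j$ that occurs, there is an integer $z_j$ with $|z_j|\le C_0\tau$ and
\[
\sum_{X:\ j_X=j}|\log_2b_X-z_j|\le C_0\tau(j+2)^2/\eps .
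\]
\end{enumerate}
\end{definition}

Condition (A2) lets the communities of one age share a single reference scale.

\begin{lemma}\label{lem:count}
There are at most $(1/\eps)^{C\tau}$ configurations at $t$, and they can be listed in that time. Each satisfies $\prod_X(j_X+2)\le2^{C\tau}$.
\end{lemma}

\begin{proof}
There are at most $C\tau$ classes. By (A1),
\[
\sum_X\log(j_X+2)\le C\tau+\sum_{j\ge1}C_0\tau j^{-1/8}\log\frac{j+2}{j+1}\le C\tau .
\]
This is the product bound. The sum of $\prod_X(j_X+2)^{-2}$ over all age vectors is at most $1$. So at most $2^{C\tau}$ age vectors satisfy the product bound.

By (A1), at most $1+\sqrt\tau+C_0\tau^{15/16}$ distinct ages occur. Hence there are at most $2^{C\tau}$ choices for the integers $z_j$.

Fix these choices. Write the exponent of $b_X$ as $y_X$ plus the integer nearest to $z_j/\log_2(1+\delta_j)$, where $j=j_X$. By (A2), the sum of $|y_X|$ over the classes of age $j$ is at most $C\tau(j+2)^4/\eps^2$. With $\theta_X=\eps^2(j_X+2)^{-6}$ this gives $\sum_X\theta_X|y_X|\le C\tau$. The number of such integer vectors is at most
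\[
e^{C\tau}\prod_X\sum_{y\in\mathbb Z}e^{-\theta_X|y|}
\le e^{C\tau}\prod_X\frac3{\theta_X}\le(1/\eps)^{C\tau}.
\]
Each of these families can be enumerated one coordinate at a time.
\end{proof}

\subsection{The dynamic program}

Fix a configuration at $t$. For a class $X$, let $r_X$ be the number of groups $g$ with $X\cap P_g\ne\emptyset$. By (T3), $\sum_Xr_X\le C\tau$. If $r_X>0$, put $q_X=\delta_{j_X}b_X/r_X$. Write $\lceil x\rceil_q$ for $x$ rounded up to a multiple of $q$.

Configurations at the children are \emph{compatible} with the one at $t$ if three conditions hold. First, the partitions at $t$ and at each child $c$ agree on $P_c$. Second, if $X$ meets $P_c$, the corresponding class at $c$ has age $j_X+1$. Third, writing $b_{X,c}$ for the budget of that class,
\begin{equation}\label{eq:budget}
\vol(X\cap S_t)+\sum_{g:\ X\cap P_g\ne\emptyset}
\Big\lceil\sum_{c\in g}\lceil b_{X,c}\rceil_{q_X/n_g}\Big\rceil_{q_X}\le b_X
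\qquad\text{for every }X.
\end{equation}
This inequality is also imposed when $t$ has no children.

A \emph{plan} is a choice of compatible configurations at all tree vertices. Its cost at $t$ is twice the weight of the cut edges that lie in $B_t$ and have an end in $S_t$, plus $\lambda\sum b_X^2$ over the classes of age $0$. The cost of the plan is the sum over $t$.

\begin{proposition}\label{prop:dp}
\begin{enumerate}
\item[(a)] Every plan determines a partition whose energy $\En_H$ is at most the cost of the plan.
\item[(b)] Every connected partition $\A$ of $H$ is determined by a plan of cost at most $(1+C\eps)\En_H(\A)$.
\item[(c)] A plan of least cost can be found in time $(1/\eps)^{C\tau}$ times a polynomial in the input length.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The partitions of adjacent bags agree on their intersections. They therefore generate a partition of $V$ that restricts to each of them. The bags meeting a class $A$ form a subtree, and $A$ has age $0$ exactly at its top vertex $t$. There $A\subseteq K_t$. Induction from the leaves with \eqref{eq:budget} shows that $\vol A$ is at most its budget at $t$. Each edge of $H$ is counted at exactly one tree vertex.

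(b) Use the restrictions of $\A$ to the bags, which are listed by (T4). The bags meeting $A\in\A$ form a subtree. Let the age of $A$ at $t$ be the distance from $t$ to the top of that subtree. A community of age at least $j$ meets $P_{t'}$ for each of the first $j$ vertices $t'$ on the path from $t$ to the root. So (T2) gives (A1).

Put $s_j=\eps/(j+1)$. We choose the budgets from the top down, maintaining at age $j$ the inequality
\begin{equation}\label{eq:slack}
b_{A,t}\ge(1+s_j)\vol(A\cap K_t).
\end{equation}
Consider the communities of age $0$ at $t$, and let $\bar a$ be their mean volume. Choose the integer $z$ with $2^z\le\eps\bar a<2^{z+1}$, so that $|z|\le C\tau$. Let $b_{A,t}$ be $(1+\eps)\vol A+2^z$, rounded up to a power of $1+\delta_0$. Then \eqref{eq:slack} holds. Summing over these communities,
\begin{equation}\label{eq:birth}
\sum_Ab_{A,t}^2\le(1+C\eps)\sum_A(\vol A)^2,\qquad
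\sum_A|\log_2b_{A,t}-z|\le\sum_A2^{-z}b_{A,t}\le C\tau/\eps .
\end{equation}
The first inequality follows from the triangle inequality, since the mean is at most the root mean square. It gives the required bound on the cost.

Now let $A$ have age $j$ and budget $b$ at $t$. Write $\delta=\delta_j$, and let $r_A,q_A$ be the numbers attached to its class. For each child $c\in g$ with $A\cap P_c\ne\emptyset$, let $b_{A,c}$ be
\[
(1+s_{j+1})\vol(A\cap K_c)+q_A/n_g,
\]
rounded up to a power of $1+\delta_{j+1}$. This preserves \eqref{eq:slack}. The terms $q_A/n_g$ total at most $\delta b$, and the two roundings in \eqref{eq:budget} add at most $2\delta b$. Also $(1+s_{j+1})/(1+s_j)\le1-5\delta$. So the left side of \eqref{eq:budget} is at most
\[
(1+\delta)\big[(1+s_{j+1})\vol(A\cap K_t)+\delta b\big]+2\delta b
\le\big[(1+\delta)(1-4\delta)+2\delta\big]b\le b .
\]

It remains to check (A2). In the step just described, $1\le b_{A,t}/b_{A,c}\le r_An_g/\delta_j$. Sum the logarithms over the communities of age $j$ at $t$ that meet $P_c$. By (T1) and (T3),
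\[
\sum_A\log_2\frac{b_{A,t}}{b_{A,c}}
\le\sum_Ar_A+|P_c|\log_2n_g+|P_c|\log_2\frac1{\delta_j}
\le C\tau(j+2)/\eps .
\]
The communities of a given age at a tree vertex all had age $0$ at the same ancestor. Use the integer $z$ chosen there, and add the last estimate over the intervening levels to the second inequality in \eqref{eq:birth}. This proves (A2), with a constant independent of $C_0$.

(c) Work upward, storing for each configuration at $t$ the least cost of a compatible choice in its subtree. Given the configuration, process the groups one after another, and the children of each group one after another. Try every configuration of the current child. For each vector of partial sums in \eqref{eq:budget}, keep only the least cost.

Between groups, the partial sum for $X$ is a multiple of $q_X$ in $[0,b_X]$. Within group $g$, at most $|P_g|$ of the sums use a grid that is $n_g$ times finer. The number of vectors is therefore at most
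\[
n_g^{|P_g|}\prod_X(1+r_X/\delta_{j_X})
\le2^{C\tau}\,2^{\sum_Xr_X}\prod_X\delta_{j_X}^{-1}\le(1/\eps)^{C\tau},
\]
by (T3) and Lemma~\ref{lem:count}. The tree has $O(N\log N)$ vertices, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Find a plan of least cost among all the graphs of Corollary~\ref{cor:hosts}, and return its partition. By domination and Proposition~\ref{prop:dp}(a), its energy in $G$ is at most that cost.

Let $\A$ be any partition. One of the graphs has $\En_H(\A)\le(1+4\eps)\En_G(\A)$. Split the classes of $\A$ into their components in $H$, and apply Proposition~\ref{prop:dp}(b). Including the rounding of the masses, this gives a plan of cost at most $(1+C\eps)\En_G(\A)$. Take $\A$ optimal, divide $\eps$ by a constant, and use \eqref{eq:tv}. The running time follows from $\tau=O(\eps^{-1}\log N)$.
\end{proof}

\subsection{On convex formulations}

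The obstruction in \cite{BBTB} comes from averaging a partition matrix over permutations of its columns. Plans give the communities no names, and they admit a small convex description.

\begin{corollary}\label{cor:lp}
For a connected planar graph one can construct, within the time of Theorem~\ref{thm:main}, a linear program and a map from the vertices of its feasible polytope to partitions, with two properties. The objective at a vertex is at least the energy of its partition. Every partition $\A$ has a refinement represented by a vertex of objective at most $(1+\eps)\En_G(\A)$.
\end{corollary}

\begin{proof}
The choice of $H$, followed by the recursion in Proposition~\ref{prop:dp}(c), is an acyclic dynamic program with additive costs. Each transition combines subproblems belonging to disjoint parts of the tree. For such a program, the unit flows through the transitions form a polytope whose vertices are the complete derivations \cite{MRC}. Here these are the plans. The two properties were established in the preceding proof.
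\end{proof}

Unlike the relaxations excluded in \cite{BBTB}, this polytope depends on the graph and its weights.

\subsection{On general networks}

Some restriction on the graph is necessary.

\begin{proposition}
Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme for $1-Q$ on general weighted graphs with $\gamma$ part of the input.
\end{proposition}

\begin{proof}
Separating three terminals by the fewest edges admits no such scheme, although it has a $2$-approximation \cite{Dahlhaus}. Given an instance with optimum $c^*\ge1$, compute $c\in[c^*,2c^*]$. Add a loop of very large weight $M$ at each terminal, and choose $\gamma$ so that $\lambda M^2=4c$.

A partition separating the terminals has energy $2\cut_G+12c+o(1)$, where the error is negligible for polynomially large $M$. Any other partition has energy at least $20c$. For small $\eps$, a $(1+\eps)$-approximate minimizer therefore separates the terminals and cuts at most $(1+15\eps)c^*$ edges.
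\end{proof}

The same reduction excludes a randomized scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusion}\label{sec:concl}

On planar networks, the balanced TV energy can be minimized in polynomial time to any fixed relative accuracy, at every resolution and with no information about the number of communities. The result concerns complexity. The exponent is large, and we do not propose the algorithm as a practical replacement for threshold dynamics.

The theorem does not cover the nonlocal nearest-neighbor graphs in the experiments of \cite{BBTB}. A natural next case is that of graphs excluding a fixed minor. Facts (F2) and (F3) hold there, and detaching preserves the exclusion of a complete minor. The steps that would need new arguments are the three-path separator and Lemma~\ref{lem:pattern}.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
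Call a ball heavy if its mass exceeds $\tau^{-2}$. Scale the lengths to integers and subdivide the edges into unit edges. At most $\tau^2$ heavy balls are pairwise disjoint, so (F3) gives $C\tau^2$ points meeting all heavy balls centered at original nodes. Replace each subdivision point by the two ends of its edge. Any of these balls that contains the point contains one of the ends. So a set of the required size exists in the original graph.

To find one, we use the following result of Mustafa and Ray \cite{MR}. Local search approximates a minimum hitting set within a constant factor in polynomial time, provided that every point set $X$ carries a planar graph in which the intersection of $X$ with each set to be hit is connected.

To verify this condition, contract the trees of a shortest-path forest rooted at $X$. Let $B$ be a ball centered at $v$, and let $x\in X\cap B$. Every tree met by a shortest path from $v$ to $x$ has its root in $B$, by the triangle inequality. So all of $X\cap B$ is joined within $X\cap B$ to the root of the tree containing $v$.
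\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Initially only the centers are assigned. Run through the integers $i$, starting with $2^i$ below the least edge length. In step $i$, apply (F2) with $\Delta=2^i$ to the graph induced by the unassigned nodes. If a class has an edge of length at most $2^i$ to a node assigned before this step, add the whole class to the patch of one such node. By induction, a node assigned in step $i$ has a path to its center inside its patch with
\[
r(u)\le D_u\le2^{i+2}.
\]
Once $2^i$ exceeds the sum of all lengths, use the connected components as classes. This ends the process.

Suppose $u$ is unassigned and $2^i\ge4\beta r(u)$. Follow a shortest path from $u$ toward $S$ until just before its first assigned node. With probability at least $3/4$ this part of the path is uncut, and then $u$ is assigned in step $i$. This holds whatever happened earlier. Summing a geometric series gives $\Ex D_u\le Cr(u)$. It also gives
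\begin{equation}\label{eq:cond}
\Ex[D_u\mid\text{steps up to and including }i]\le C(2^i+r(u)).
\end{equation}

Consider an edge $uv$ with $r(u)\le r(v)\le r(u)+d_{uv}$. If $u\in S$, the second bound follows from the first. Otherwise let $i$ be the first step that assigns either end, so that $2^{i+2}\ge r(u)$. If the ends go to different patches, the edge was cut in step $i$. Let $p_i$ be the probability that both ends are unassigned before step $i$. By \eqref{eq:cond}, the expectation to be bounded is at most
\[
\sum_{i:\ 2^{i+2}\ge r(u)}p_i\min\Big(1,\frac{\beta d_{uv}}{2^i}\Big)\,C(2^i+d_{uv})
\le Cd_{uv}\sum_{i:\ 2^{i+2}\ge r(u)}p_i .
\]
After a bounded number of terms, the $p_i$ decrease by a factor of at least $4$ per step. So the last sum is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
We may assume $P\ne\emptyset$. Embed the graph in the sphere. The piece $K$ lies in a single face of each hole. In that face, draw a simple closed curve closely following the hole. The curves are disjoint. Each crosses exactly the edges between its hole and $K$, once each.

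Label each crossing by the portal at the end of its edge. Two labels cannot alternate as $p,q,p,q$ around a curve, since the two paths through $p$ and $q$ would cross in the disc containing the hole. A cyclic sequence on $n$ labels with no such alternation has at most $2n$ maximal runs. Cover each run by an arc of the curve. This gives $r\le2|P|$ disjoint arcs, which do not depend on any partition.

Given a connected partition, draw the subgraphs induced by its classes, and add each arc to the class of its portal. The resulting sets are disjoint and meet the curves only in the arcs. The curves divide the sphere into one disc for each hole and one region containing $K$. In each region, the connected parts of our sets induce a partition of the arcs. These partitions, together with the labels of the arcs, generate the partition of $P$.

It remains to list the possibilities in a region with $h\le42$ boundary curves and $r'$ arcs. If no class meets two of the curves, the partition is noncrossing on each curve. There are at most $4^{r'}$ such partitions. Otherwise, two arcs on different curves are joined within one class by a simple path that meets the boundary only at its ends. Choose these arcs, in at most $(r')^2$ ways, and cut the region along the path. The two curves become one. The two arcs and the two banks of the path become two new arcs, which we remember to be in the same class. The new cyclic order is determined by the chosen pair.

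Induction on $h$ gives an explicit list of at most $4^{r'}(r'+1)^{2h}$ partitions. Each arc borders two regions, so the product of the list sizes over all regions is at most $2^{C|P|}$.
\end{proof}

\end{document}
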